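# How Many Points Are Needed to Approximate the Efficient Set of a Convex Quadratic Multiobjective Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Warm-start methods approximate the efficient set of a multicriteria problem by solving one scalar problem per point. We ask how many points any such method needs. Consider a fixed number $p$ of convex quadratic criteria that are nonnegative on a polyhedron of dimension $d\ge p-1$, and let $0<\varepsilon\le1$. Suppose first that the inequality constraints are inactive at the solutions. In the worst case, $\Theta((d/\varepsilon)^{p-1})$ points are necessary and sufficient to match every feasible point within a factor $1+\varepsilon$ in all criteria, and $\Theta((d/\sqrt\varepsilon)^{p-1})$ points to match every weighted sum. Neither a condition number nor the range of the objective values enters. For every factor of at least $p^2d^2$, the worst-case number is exactly $\binom{d+p-1}{d}$. With active constraints the number is still bounded independently of the numerical data. It can then be exponential in the number of variables, even for the Markowitz problem and an arbitrary constant factor.

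## 1 Introduction

A problem with several objectives has many optimal points, and a decision maker is usually shown a finite selection of them. Computing this selection takes a number of scalar problems, each of which takes a number of iterations. Fliege and Heseler [7] reduce the second number for convex quadratic criteria by warm-starting an interior-point method. Their Theorem 4.7 certifies a warm start for a change of weights that is proportional to the duality measure and shrinks as condition numbers of the data grow. They choose the weights adaptively and handle more than two criteria by recursion, but they do not bound the number of scalar problems. The subject of this paper is how small that number can be made. We measure accuracy by relative error, which does not depend on the units of the criteria.

Papadimitriou and Yannakakis [18] showed that $O((\log R/\varepsilon)^{p-1})$ points suffice for relative error $\varepsilon$ if the nonzero objective values span a ratio $R$. The general bounds for weighted sums [6, 14] also depend on $R$. For a single parameter, the rate $1/\sqrt\varepsilon$ is known from Giesen et al. [10] and from Mairal and Yu [16], with factors that depend on the data or on the parameter range. Recently, Compton et al. [5] removed the range for *maximization* over a compact convex set. No such result holds for minimization over general convex sets, as long arcs of the hyperbola $y_1y_2=1$ show.

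We prove that for convex quadratic minimization the range can be removed, and we find what replaces it. If the inequality constraints are inactive, $\log R$ is replaced by the dimension $d$, and an example shows that this is sharp for fixed $p$ and $d\ge p-1$. Thus each additional criterion costs a factor of order $d/\sqrt\varepsilon$ in the number of weighted sums, whatever warm-start strategy is used. On any compact set of positive weights, this optimal order is attained by weights chosen in advance from the Hessians and the constraint matrix alone. Our upper bounds count exactly solved scalar problems and make no claim about running time.

The paper is organized as follows. Section 2 defines two notions of approximation and relates them. Section 3 contains the lower bound. In Section 4 we bound the effect of a change of weights by a ratio of determinants and derive the matching upper bound. Section 5 treats portfolio problems, where active constraints force exponentially many points.

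## 2 Relative Approximations of the Efficient Set

### 2.1 The Problem

Let $p\ge2$ and
$$f_i(x)=\tfrac12x^TQ_ix+c_i^Tx+\gamma_i\quad(i=1,\dots,p),\qquad G=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}\ne\emptyset .$$
The $Q_i$ are positive semidefinite, $A\in\mathbb R^{m\times n}$ has full row rank, and $d:=n-m\ge1$. **Throughout, $f_i\ge0$ on $G$.** For a criterion that is bounded below, this only fixes the constant $\gamma_i$.

Vector inequalities are componentwise, and $e=(1,\dots,1)^T$. The symbols $c_p,C_p$ denote positive constants that depend only on $p$ and may change from line to line. Put
$$Z:=\{z\in\mathbb R^p\mid z>0,\ e^Tz=1\},\qquad \varphi(z):=\min_{x\in G}z^Tf(x)\quad(z>0).$$
The minimum is attained by the Frank–Wolfe theorem.

**Definition 2.1** Let $\rho\ge1$. A point $s$ *serves* $x$ if $f(s)\le\rho f(x)$. A finite set $S\subseteq G$ is a *$\rho$-cover* if every $x\in G$ is served by some $s\in S$. It is a *weighted $\rho$-cover* if for every $z\in Z$ some $s\in S$ satisfies $z^Tf(s)\le\rho\varphi(z)$. The least cardinalities of such sets are denoted by $N(\rho)$ and $W(\rho)$.

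For $\rho=1+\varepsilon$ these are the $\varepsilon$-Pareto sets of [18] and the convex Pareto sets of [6], see [14, Proposition 2.9].

A problem is of *least-squares type* if all $f_i$ are nonnegative on the whole affine space $L:=\{x\mid Ax=b\}$. Equivalently, $f_i(x)=\|B_ix-g_i\|^2$ on $L$ for suitable $B_i,g_i$.

A problem is *interior* if for every $z\in Z$ the function $z^Tf$ has a minimizer over $G$ with $x>0$. Such a point also minimizes over $L$. Hence $z^Tf\ge0$ on $L$, and letting $z$ tend to the unit vectors shows that interior problems are of least-squares type. Everything proved below for interior problems also holds, with the same proofs, for problems without the constraint $x\ge0$.

### 2.2 Scalarization

For a problem of least-squares type, the residual vectors $(B_ix-g_i)_{i}$, $x\in G$, form a polyhedron $\mathcal R$. In particular, the convex set $f(G)+\mathbb R^p_+$ is closed.

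The residual of a minimizer $x(z)$ of $z^Tf$ is the point of $\mathcal R$ nearest to $0$ in a Euclidean norm that depends continuously on $z>0$. Therefore $u(z):=f(x(z))$ is well defined and continuous. Since $u(z)$ is a supergradient of the concave function $\varphi$, we have $\nabla\varphi=u$. The optimality condition for $x(z)$ gives
$$\sum_i z_i\|B_i(s-x(z))\|^2\le z^Tf(s)-\varphi(z)\qquad(s\in G).\tag{1}$$

Part (a) of the next lemma is well known, cf. [11]. Part (b) lets us prove the lower bound for $N$ only and the upper bound for $W$ only.

**Lemma 2.2**

(a) $W(\rho)\le N(\rho)$ and $N(p\rho)\le W(\rho)$.

(b) For problems of least-squares type and $0<\varepsilon\le1$, we have $N(1+3p\sqrt\varepsilon)\le W(1+\varepsilon)$.

**Proof:** The first inequality is clear. For the other two, let $S$ be a weighted cover, $x\in G$, and $a:=f(x)+\eta e$ with $\eta>0$. As $S$ is finite, it suffices to find $s\in S$ with $f(s)$ bounded by the required multiple of $a$, and to let $\eta\to0$.

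For (a), take $z_i$ proportional to $1/a_i$. This yields $s\in S$ with $\sum_if_i(s)/a_i\le p\rho$.

For (b), we may assume $\varphi>0$, since otherwise $S$ contains a point with $f=0$. Put $\delta:=3\sqrt\varepsilon$ and maximize $\varphi(z)\prod_iz_i^\delta$ over $\{z>0\mid a^Tz=1\}$. On this set $\varphi\le1$, so the function tends to zero at the boundary and a maximizer $z$ exists.

With $u=u(z)$ and $\varphi=\varphi(z)$, the Lagrange condition reads $u_i/\varphi+\delta/z_i=\kappa a_i$. Multiplying by $z_i$ and summing gives $\kappa=1+p\delta$. Hence
$$u_i+\delta\varphi/z_i\le(1+p\delta)a_i .$$
Choose $s\in S$ with $z^Tf(s)\le(1+\varepsilon)\varphi$. By (1) and $z_iu_i\le\varphi$,
$$z_if_i(s)\le\left(\sqrt{z_iu_i}+\sqrt{\varepsilon\varphi}\right)^2\le z_iu_i+\delta\varphi .$$
Thus $f(s)\le(1+p\delta)a$. □

## 3 A Lower Bound for the Number of Points

In the following example, each criterion is a list of interpolation conditions of rapidly decreasing importance. Only $d$ conditions can be met, and every way of dividing them among the criteria gives a different compromise.

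**Theorem 3.1** For all $p\ge2$, $d\ge1$ and $\rho>1$, there is an interior problem on a $d$-dimensional simplex, with criteria that are strictly convex on it, such that
$$N(\rho)\ge\binom{d+p-1}{d}\qquad\text{and}\qquad N(\rho)\ge\binom{d}{p-1}\left(\frac1{2(\rho-1)}\right)^{p-1}.$$

**Proof:** Identify $\mathbb R^d$ with the monic polynomials $x(\cdot)$ of degree $d$. Fix distinct real nodes $t_{ik}$ ($1\le i\le p$, $0\le k\le d$) and define
$$f_i(x):=\sum_{k=0}^d\omega^{2k}x(t_{ik})^2 ,$$
where $\omega>0$ is small. The constants in the $O(\cdot)$ terms below depend only on the nodes and on $\rho$. For a set $T$ of $d+1$ nodes, comparing leading coefficients in Lagrange's formula gives
$$\sum_{t\in T}\frac{x(t)}{w_T(t)}=1,\qquad w_T(t):=\prod_{t'\in T\setminus\{t\}}(t-t').\tag{2}$$

For $\beta\in\mathbb N_0^p$ put $|\beta|:=e^T\beta$ and $T(\beta):=\{t_{ik}\mid k<\beta_i\}$. For $|\alpha|=d$, let $x^\alpha$ be the polynomial with root set $T(\alpha)$. Let $H$ be the convex hull of all $x^\alpha$.

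Suppose that $s\in\mathbb R^d$ serves a point $x\in H$ that vanishes on $T(\beta)$. Since $f_i(x)=\omega^{2\beta_i}\left(x(t_{i\beta_i})^2+O(\omega^2)\right)$, we get
$$s(t)=O(\omega)\ \text{ for }t\in T(\beta),\qquad|s(t_{i\beta_i})|\le\sqrt\rho\,|x(t_{i\beta_i})|+O(\omega).\tag{3}$$
For small $\omega$, identity (2) prevents $s$ from being $O(\omega)$ at $d+1$ nodes. Consequently:

($*$) For fixed $s$, the componentwise maximum $\bar\beta$ of all such $\beta$ satisfies $|\bar\beta|\le d$.

In particular, no $s$ serves two different points $x^\alpha$. This proves the first bound.

For the second bound, we may assume $d\ge p-1$. There are $\binom d{p-1}$ vectors $\beta$ with $|\beta|=d-p+1$. For each of them put $T:=T(\beta+e)$ and
$$\Sigma_\beta:=\operatorname{conv}\{x^{\beta+e-e_i}\mid i=1,\dots,p\},\qquad\lambda_i(x):=\frac{x(t_{i\beta_i})}{w_T(t_{i\beta_i})} .$$
All points of $\Sigma_\beta$ vanish on $T(\beta)$. By (2), the $\lambda_i$ are barycentric coordinates on $\Sigma_\beta$.

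If $s$ serves $x\in\Sigma_\beta$, then (2) and (3) give
$$\sum_i\lambda_i(s)=1+O(\omega),\qquad\lambda_i(x)\ge\rho^{-1/2}\lambda_i(s)-O(\omega).$$
Hence the points of $\Sigma_\beta$ served by $s$ lie in a homothetic copy of $\Sigma_\beta$ with ratio $1-\rho^{-1/2}+O(\omega)$. For small $\omega$ this ratio is at most $(\rho-1)/2$. Comparing volumes, at least $(2/(\rho-1))^{p-1}$ points are needed to serve $\Sigma_\beta$.

By ($*$), one point $s$ is useful for at most $\binom{2p-2}{p-1}\le4^{p-1}$ of the simplices, because $\bar\beta-\beta\ge0$ and $|\bar\beta-\beta|\le p-1$. This proves the second bound.

Finally, each $f_i$ is strictly convex, and all minimizers of weighted sums lie in the bounded set $\bigcup_i\{x\mid f_i(x)\le f_i(0)\}$. Take a simplex that contains this set and $H$ in its interior. Its barycentric coordinates give an interior problem with $n=d+1$, $A=e^T$ and $b=1$. □

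By Lemma 2.2, the same family of examples gives the following.

**Corollary 3.2** For all $p\ge2$, $d\ge1$, $\rho>1$ and $0<\varepsilon\le1$, there are interior problems of dimension $d$ with
$$W(\rho)\ge\binom{d+p-1}d\qquad\text{and}\qquad W(1+\varepsilon)\ge\binom d{p-1}\left(\frac1{6p\sqrt\varepsilon}\right)^{p-1},$$
respectively.

## 4 An A Priori Choice of Weights

The example of Section 3 has $d$ separate scales in each direction of the weight space. We now show that no interior problem is harder, up to a factor depending on $p$.

### 4.1 A Change of Weights

Call a family $\mathcal J$ of subsets of $\{1,\dots,n\}$ *sufficient* if for every $z\in Z$ some minimizer of $z^Tf$ over $G$ has its support in $\mathcal J$. Define
$$V_J:=\{v\mid Av=0,\ v_j=0\text{ for }j\notin J\},\qquad\Delta:=\max\Big\{1,\sum_{J\in\mathcal J}\dim V_J\Big\}.$$
For an interior problem, one set suffices and $\Delta=d$. The family of all subsets is always sufficient and has $\Delta\le n2^n$.

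Let the columns of $N_J$ be a basis of a complement of $V_J\cap\ker(Q_1+\dots+Q_p)$ in $V_J$. Put
$$D_J(z):=\det\sum_iz_iN_J^TQ_iN_J,\qquad D:=\prod_{J\in\mathcal J}D_J ,$$
where an empty determinant equals $1$. Then $D(z)=\det\sum_iz_iM_i$ for positive semidefinite block diagonal matrices $M_i$ of order at most $\Delta$ whose sum is positive definite. For $z,z'>0$, with componentwise products and quotients, let
$$\Gamma(z,z'):=\frac{D(z^2/z')\,D(z')}{D(z)^2}.$$
Define $\Gamma_J$ from $D_J$ in the same way. These ratios do not depend on the choice of $N_J$ or on the scaling of $z$ and $z'$.

The analysis in [7] bounds a weighted pseudoinverse by its supremum over all weights, which is finite by Forsgren and Sporre [8]. We bound it by $\Gamma_J$ instead. This ratio is known in statistics as the reciprocal of Watson's efficiency [3].

**Lemma 4.1** For a problem of least-squares type, a sufficient family $\mathcal J$ and all $z,z'>0$,
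$$z'^Tf(x(z))\le\Gamma(z,z')\,\varphi(z').$$

**Proof:** We first replace $G$ by a nonempty affine space $L_J:=\{x\in L\mid x_j=0\text{ for }j\notin J\}$ and prove the inequality with $\Gamma_J$.

Let $x'$ minimize $z'^Tf$ on $L_J$. The function $f$ is constant along $V_J\cap\ker\sum_iQ_i$, so it suffices to consider points $x=x'+N_Jv$. Stack the residuals $\sqrt{z_i'}(B_ix-g_i)$ into a vector $Uv-r$. We may choose $N_J$ such that $U^TU=I$. Optimality of $x'$ means $U^Tr=0$, and the optimal value is $\|r\|^2$.

Let $\Theta$ be the diagonal matrix with entry $z_i/z_i'$ on the $i$th block. The minimizer for the weight $z$ is $v=Kr$, where $K:=(U^T\Theta U)^{-1}U^T\Theta$. From $KU=I$ we get
$$(K-U^T)(K-U^T)^T=KK^T-I .$$
So all eigenvalues of $KK^T$ are at least $1$. Since $v=(K-U^T)r$,
$$\|Uv-r\|^2=\|v\|^2+\|r\|^2\le\lambda_{\max}(KK^T)\|r\|^2\le\det(KK^T)\|r\|^2 .$$
Moreover, $\det(KK^T)=\det(U^T\Theta^2U)/\det(U^T\Theta U)^2=\Gamma_J(z,z')$. This proves the affine case. It also shows that $\Gamma_J\ge1$ for every $J$.

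Now consider $G$. If $\varphi(z')=0$, then $u\equiv0$ and there is nothing to prove. Otherwise let $z_t:=(1-t)z+tz'$ and
$$F(t):=z'^Tu(z_t)>0\qquad(0\le t\le1).$$
Define $F_J(t)$ in the same way, with $L_J$ in place of $G$. Each $F_J$ is a rational function. It is nonincreasing, as one sees by adding the optimality inequalities for two values of $t$. If $F_J(1)=0$, then $F_J\equiv0$, and we discard this $J$.

A minimizer over $G$ with support $J$ also minimizes over $L_J$. Hence for every $t$ we have $F(t)=F_J(t)$ for some $J\in\mathcal J$. Two different rational functions agree at only finitely many points, and $F$ is continuous. Therefore $[0,1]$ splits into finitely many intervals, on each of which $F$ equals one $F_J$.

By monotonicity, the intervals that belong to the same $J$ together decrease $\log F$ by at most $\log F_J(0)-\log F_J(1)\le\log\Gamma_J(z,z')$. Summing over $J$ gives $F(0)\le\Gamma(z,z')F(1)$. □

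### 4.2 Covering the Set of Weights

In logarithmic weights, $\log\Gamma$ is a second difference of the convex function $\log D$. This function is familiar from the theory of mixed discriminants [13]. The key observation is that its conjugate has a curvature bound that does not depend on the matrices.

**Lemma 4.2** Let $M_1,\dots,M_p$ be positive semidefinite of order at most $\Delta$, with positive definite sum, and define $\Gamma$ from $D(z)=\det\sum_iz_iM_i$. For every compact $Z_0\subset Z$ and $0<\varepsilon\le1$, there is a set $\tilde Z\subset Z$ with
$$|\tilde Z|\le C_p(\Delta/\sqrt\varepsilon)^{p-1}$$
such that every $z'\in Z_0$ has some $z\in\tilde Z$ with $\Gamma(z,z')\le1+\varepsilon$.

**Proof:** Let $\nu$ be the order of the matrices. The case $\nu=0$ is trivial. Put $q:=p-1$ and $\kappa:=\varepsilon/8$.

Rescale the weights to $z=(\exp y_1,\dots,\exp y_q,1)$ and put $h(y):=\log D(z)$. Let $Y\subset\mathbb R^q$ be a compact full-dimensional box containing the points that correspond to $Z_0$. Then
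$$\log\Gamma=h(2y-y')+h(y')-2h(y).\tag{4}$$
We will keep $y$, $y'$ and $2y-y'$ in $Y$. Adding a small multiple of $I$ to each $M_i$ changes $h$ on $Y$ by at most $\kappa/2$, and hence changes (4) by at most $2\kappa$. As $4\kappa\le\log(1+\varepsilon)$, it suffices to make (4) at most $2\kappa$ for positive definite $M_i$.

*Step 1: Derivatives.* With $M:=\sum_iz_iM_i$, put $P_i:=z_iM^{-1/2}M_iM^{-1/2}$ and $\tau_i:=\operatorname{tr}P_i$. Then $\sum_iP_i=I$ and $\nabla h=(\tau_1,\dots,\tau_q)$. For $\eta\in\mathbb R^q$ and $\eta_p:=0$,
$$\eta^T\nabla^2h\,\eta=\sum_i\eta_i^2\operatorname{tr}P_i-\operatorname{tr}\Big(\sum_i\eta_iP_i\Big)^2=\sum_{i<j}(\eta_i-\eta_j)^2\operatorname{tr}(P_iP_j).\tag{5}$$
So $\nabla^2h$ is positive definite. Also, $h(y)-\nu\max\{0,y_1,\dots,y_q\}$ is bounded. Hence the conjugate $h^*$ is finite and lower semicontinuous on
$$T:=\{\tau\in\mathbb R^q\mid\tau\ge0,\ \tau_1+\dots+\tau_q\le\nu\}.$$
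The map $\nabla h$ is a diffeomorphism onto $\operatorname{int}T$, and there $\nabla^2h^*=(\nabla^2h)^{-1}$. We always set $\tau_p:=\nu-\tau_1-\dots-\tau_q$.

For a nonempty proper subset $S$ of $\{1,\dots,p\}$, write $\tau(S):=\sum_{i\in S}\tau_i$, $P_S:=\sum_{i\in S}P_i$ and
$$v_S:=\sum_{i\in S,\,j\notin S}\operatorname{tr}(P_iP_j)=\operatorname{tr}P_S(I-P_S)>0 .$$
Let $X$ be a sum of independent Bernoulli variables whose means are the eigenvalues of $P_S$. It has mean $\tau(S)$ and variance $v_S$. For an integer $j$ we have $\mathbb E(X-j)(X-j-1)\ge0$, which says that
$$v_S\ge\ell(1-\ell)\qquad\text{if }\tau(S)=j+\ell .\tag{6}$$

*Step 2: Curvature of $h^*$.* Let $\dot\tau=\nabla^2h\,\eta$, and extend it by $\dot\tau_p:=-\dot\tau_1-\dots-\dot\tau_q$. Sorting $\eta_1,\dots,\eta_p$ gives
$$(\eta_1,\dots,\eta_p)=a_0e+\sum_{k=1}^qa_k\mathbf 1_{S_k}$$
with nested sets $S_k$ and $a_1,\dots,a_q\ge0$. Because the sets are nested, (5) gives $\eta^T\nabla^2h\,\eta\ge\sum_ka_k^2v_{S_k}$. On the other hand, $\eta^T\nabla^2h\,\eta=\sum_ka_k\dot\tau(S_k)$. The Cauchy–Schwarz inequality now yields
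$$\dot\tau^T\nabla^2h^*\dot\tau=\eta^T\nabla^2h\,\eta\le q\max_S\frac{\dot\tau(S)^2}{v_S}.\tag{7}$$

*Step 3: A fixed triangulation.* The hyperplanes $\{\tau(S)=j\}$, $j\in\mathbb Z$, form a $\mathbb Z^q$-periodic arrangement in $\mathbb R^q$ that depends only on $p$. Subdivide the unit cube into $C_p$ simplices, none of which is cut by these hyperplanes. The facets of $T$ lie in the arrangement, so $T$ is a union of at most $C_p\nu^q$ translates of these simplices.

On one such simplex, with barycentric coordinates $\lambda_1,\dots,\lambda_p$, we have $\tau(S)=j+\ell$ with $j\in\mathbb Z$ fixed and $\ell=\sum_k\lambda_k\ell_k$, $\ell_k\in[0,1]$. At an interior point of the simplex,
$$\dot\tau(S)^2=\Big(\sum_k\dot\lambda_k(\ell_k-\ell)\Big)^2\le\Big(\sum_k\frac{\dot\lambda_k^2}{\lambda_k}\Big)\sum_k\lambda_k(\ell_k-\ell)^2\le\Big(\sum_k\frac{\dot\lambda_k^2}{\lambda_k}\Big)\ell(1-\ell).$$
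With (6) and (7), this gives
$$\dot\tau^T\nabla^2h^*\dot\tau\le q\sum_k\dot\lambda_k^2/\lambda_k.\tag{8}$$

*Step 4: Affine minorants.* Let $\tau'=\nabla h(y')$ be an interior point of one of the simplices, with coordinates $\lambda'$. The points $y'$ with this property are dense in $Y$. Put $m_0:=\lceil(4p^3/\kappa)^{1/2}\rceil$, and let $\lambda'_{k^*}\ge1/p$ be a largest coordinate. Define a point $\tau$ of the same simplex by the usual square-root rounding,
$$\lambda_k:=\left(\lfloor m_0\sqrt{\lambda_k'}\rfloor/m_0\right)^2\quad(k\ne k^*),\qquad\lambda_{k^*}:=1-\sum_{k\ne k^*}\lambda_k .$$
At most $p\,m_0^q$ points $\tau$ arise per simplex. For $k\neq k^*$ we have $0\le\lambda_k'-\lambda_k\le2\sqrt{\lambda_k'}/m_0$. Therefore
$$\sum_k\frac{(\lambda_k-\lambda_k')^2}{\lambda_k'}\le\frac{4q+4pq}{m_0^2}\le\frac{4p^2}{m_0^2}.$$

The affine function $h_\tau(y):=\tau^Ty-h^*(\tau)$ is a minorant of $h$. At the point $\tau'+s(\tau-\tau')$, the barycentric coordinates are at least $(1-s)\lambda'$. Taylor's formula and (8), with lower semicontinuity at $s=1$, give
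$$h(y')-h_\tau(y')=h^*(\tau)-h^*(\tau')-y'^T(\tau-\tau')\le q\int_0^1(1-s)\sum_k\frac{(\lambda_k-\lambda_k')^2}{(1-s)\lambda_k'}\,ds\le\kappa .$$
Thus the compact convex sets $Y_\tau:=\{y\in Y\mid h(y)-h_\tau(y)\le\kappa\}$ cover a dense subset of $Y$, and hence all of $Y$. Their number is at most $C_p(\Delta/\sqrt\varepsilon)^q$.

*Step 5: The weights.* Consider a nonempty $Y_\tau$. By John's theorem, there are affine coordinates on its affine hull in which $\mathbb B\subseteq Y_\tau\subseteq q\mathbb B$, where $\mathbb B$ is the unit ball. Choose a maximal $\frac12$-separated subset of $\frac12Y_\tau\subseteq Y_\tau$. It has at most $(2q+1)^q$ points.

For $y'\in Y_\tau$, one of these points $y$ is within distance $\frac12$ of $y'/2$. Then $2y-y'\in\mathbb B\subseteq Y_\tau$. As $0\le h-h_\tau\le\kappa$ on $Y_\tau$, the expression (4) is at most $2\kappa$. Let $\tilde Z$ consist of the normalized weights of all the chosen points. □

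### 4.3 Complexity Estimates

**Theorem 4.3** Let the problem be of least-squares type, let $\mathcal J$ be sufficient, and let $0<\varepsilon\le1$.

(a) For every compact $Z_0\subset Z$, there is a set $\tilde Z\subset Z$ of at most $C_p(\Delta/\sqrt\varepsilon)^{p-1}$ weights such that
$$\min_{z\in\tilde Z}z'^Tf(x(z))\le(1+\varepsilon)\varphi(z')\qquad\text{for all }z'\in Z_0 .$$
The set $\tilde Z$ depends only on $A$, the $Q_i$, $\mathcal J$, $Z_0$ and $\varepsilon$.

(b) $W(1+\varepsilon)\le C_p(\Delta/\sqrt\varepsilon)^{p-1}$ and $N(1+\varepsilon)\le C_p(\Delta/\varepsilon)^{p-1}$.

**Proof:** Part (a) combines Lemmas 4.1 and 4.2.

For (b), exhaust $Z$ by an increasing sequence of compact sets $Z_k$. Part (a) gives points $s_k^1,\dots,s_k^K$ for $Z_k$, with $K\le C_p(\Delta/\sqrt\varepsilon)^{p-1}$ independent of $k$. Pass to a subsequence along which, for each $j$, the residual of $s_k^j$ either converges or tends to infinity in norm. Each limit lies in $\mathcal R$, so it is the residual of a feasible point $s^j$.

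For $z\in Z$, some index $j$ satisfies $z^Tf(s_k^j)\le(1+\varepsilon)\varphi(z)$ for infinitely many $k$. For this $j$ the residuals converge, and $s^j$ satisfies the same inequality. This bounds $W$. The bound on $N$ follows from Lemma 2.2(b), applied with $(\varepsilon/3p)^2$ in place of $\varepsilon$. □

Note that the weights in (a) can be reused when $b$ and the linear terms change, as long as the problem remains of least-squares type and $\mathcal J$ remains sufficient.

We can now state the main result. Its second part uses the maximal-volume principle [12]. The binomial coefficient in it also bounds the number of components of a Mustafin variety [4], an algebraic analogue that suggested the statement.

**Theorem 4.4** Let $N^*(\rho)$ and $W^*(\rho)$ be the suprema of $N(\rho)$ and $W(\rho)$ over all interior problems with $p$ criteria and dimension $d$.

(a) For $d\ge p-1$ and $0<\varepsilon\le1$,
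$$c_p\Big(\frac d\varepsilon\Big)^{p-1}\le N^*(1+\varepsilon)\le C_p\Big(\frac d\varepsilon\Big)^{p-1},\qquad c_p\Big(\frac d{\sqrt\varepsilon}\Big)^{p-1}\le W^*(1+\varepsilon)\le C_p\Big(\frac d{\sqrt\varepsilon}\Big)^{p-1}.$$

(b) For all $d\ge1$ and $\rho\ge p^2d^2$,
$$N^*(\rho)=W^*(\rho)=\binom{d+p-1}d .$$

**Proof:** The lower bounds are Theorem 3.1 and Corollary 3.2, together with $\binom d{p-1}\ge(d/p)^{p-1}$. The upper bounds in (a) are Theorem 4.3 with $\Delta=d$.

For (b), by Lemma 2.2(a) it remains to show $W(pd^2)\le\binom{d+p-1}d$. The closed convex sets $f(G)+\mathbb R^p_+$ and $f(L)+\mathbb R^p_+$ have the same infimum in every direction $z\in Z$, so they coincide. We may therefore choose our points in $L\cong\mathbb R^d$.

Write each $f_i$ as a nonnegative constant plus a sum of at most $d$ squared affine functions. We may assume that the matrix of all their linear parts has rank $d$. Otherwise we factor out its kernel, which lowers $d$.

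A *basis* is a set of $d$ independent rows of this matrix. Its *type* $\alpha$ records how many rows come from each criterion. For each type that occurs, choose a basis of largest absolute determinant, and let $s^\alpha$ be the common zero of its $d$ affine functions. There are at most $\binom{d+p-1}d$ types.

Given $z\in Z$, scale the affine functions of criterion $i$ by $\sqrt{z_i}$. This multiplies each determinant by a factor that depends only on its type. So one of the chosen bases, say of type $\alpha$, has the largest scaled determinant among all bases.

By Cramer's rule, the scaled nonbasic rows equal $C$ times the scaled basic rows, where all entries of $C$ lie in $[-1,1]$. Hence $\|C\|^2\le(p-1)d^2$. If $x(z)$ has scaled basic and nonbasic residuals $(r_1,r_2)$, then $s^\alpha$ has the residuals $(0,r_2-Cr_1)$. Therefore
$$z^Tf(s^\alpha)\le(1+\|C\|^2)\varphi(z)\le pd^2\varphi(z).\qquad\square$$

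Thus $\binom{d+p-1}d$ points always achieve the factor $p^2d^2$ on interior problems, while one point fewer guarantees no finite factor at all.

Independence of the numerical data extends to the whole class of Section 2.1.

**Corollary 4.5** Every problem of Section 2.1 satisfies
$$N(1+\varepsilon)\le C_p\,(n2^n/\varepsilon)^{p+p_0-1}\qquad(0<\varepsilon\le1),$$
where $p_0\le p$ is the number of criteria that are neither affine nor nonnegative on $L$.

**Proof:** Keep the criteria that are nonnegative on $L$, and replace each other affine criterion by its square. For a remaining criterion $f_i$, let $x^i$ minimize it on $G$, and write $f_i=\hat f_i+\ell_i$ with
$$\hat f_i(x):=f_i(x^i)+\tfrac12(x-x^i)^TQ_i(x-x^i),\qquad\ell_i(x):=\nabla f_i(x^i)^T(x-x^i).$$
Then $\hat f_i\ge0$ everywhere and $\ell_i\ge0$ on $G$. Replace $f_i$ by the two criteria $\hat f_i$ and $\ell_i^2$.

The new problem is of least-squares type and has $p+p_0$ criteria. Each of its $(1+\varepsilon)$-covers is a $(1+\varepsilon)$-cover for $f$. Apply Theorem 4.3(b) with the family of all subsets. □

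We do not claim that the exponent in Corollary 4.5 is sharp. The next section shows that exponential growth in $n$ cannot be avoided.

## 5 Portfolio Optimization

The long-only Markowitz problem is one of the two test classes in [7]. Here $G=\{x\ge0\mid e^Tx=1\}$, and the criteria are the variance and the shortfall from the best expected return,
$$f_1(x)=x^TQx,\qquad f_2(x)=\max_j\mu_j-\mu^Tx .$$

Exact parametric solution paths can have exponentially many pieces [9, 17], and linear programs with exponentially many separate scales are known from [1]. We show that the Markowitz frontier can be exponentially large even up to an arbitrary constant factor. The construction applies the reflection technique of [2, 15] to a hyperbola.

**Theorem 5.1** For every $k\ge1$ and $\rho>1$, there is a Markowitz problem with $n=2k+1$ assets and positive definite $Q$ such that
$$N(\rho)\ge\frac{(2^k-1)\,\rho}{4(\rho-1)} .$$

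**Proof:** *A polygon.* Let $\Omega:=3\rho^2$ and $y^j:=(\Omega^j,\Omega^{-j})$. Let $\Pi$ be the convex hull of $y^0,\dots,y^{2^k-1}$, with coordinates $(u,v)$. We first bound the size of a set $S\subseteq\Pi$ that contains, for every $y\in\Pi$, a point $s\le\rho y$.

On $\Pi$ we have $uv\ge1$. If $s$ serves points of the edges $[y^j,y^{j+1}]$ and $[y^{j'},y^{j'+1}]$ with $j'\ge j+2$, the product of its coordinates is at most $\rho^2/\Omega<1$. So each $s$ is useful for at most two of these $2^k-1$ edges.

Fix an edge $[y^j,y^{j+1}]$ and put $U:=u/\Omega^{j+1}$, $V:=v\Omega^j$ and $\sigma:=1+1/\Omega$. Then $U+V\ge\sigma$ on $\Pi$, with equality on the edge. Along the edge, $U$ ranges over an interval of length $1-1/\Omega\ge\sigma/2$. One point $s$ serves a subinterval of length at most $\sigma(1-1/\rho)$. Hence the edge needs at least $\rho/(2(\rho-1))$ points, and $|S|$ is at least the bound of the theorem.

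*A lifting.* Put $a_l:=\Omega^{2^l-1}$. The linear map $(u,v)\mapsto(a_lv,u/a_l)$ sends $y^j$ to $y^{2^l-1-j}$. It moves $(u,v)$ by $(a_lv-u)(1,-1/a_l)$, and $a_lv-u>0$ at $y^j$ for $j<2^{l-1}$. Starting from $(u_0,v_0):=y^0$, define
$$(u_l,v_l):=(u_{l-1},v_{l-1})+\xi_l(1,-1/a_l),\qquad0\le\xi_l\le a_lv_{l-1}-u_{l-1}\qquad(l=1,\dots,k).$$
By induction, the attainable points $(u_l,v_l)$ form the convex hull of $y^0,\dots,y^{2^l-1}$. Indeed, they form a convex set that contains these points, and each of them lies between a point of the previous hull and its image.

Thus $\Pi$ is an affine image of a polytope described by $2k$ nonnegative variables, namely the $\xi_l$ and their slacks. Add one more slack for an upper bound on their sum, and rescale. We obtain a polytope
$$P=\{x\in\mathbb R^{2k+1}\mid x\ge0,\ e^Tx=1,\ Ex=0\}$$
and linear forms $u(x),v(x)$ that map $P$ onto $\Pi$.

*The portfolio problem.* Let $v_{\min}>0$ be the minimum of $v$ on $P$. By linear programming duality, there is $w\ge0$ with $w^Tx=v(x)-v_{\min}$ on $P$. This form vanishes at a point of $P$, so $\min_jw_j=0$. Put $\mu:=e-w$, so that $f_2(x)=w^Tx$ on $G$. For $M>0$, let
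$$f_1(x):=u(x)^2+M\|Ex\|^2+\|x\|^2/M .$$

Suppose that for a sequence $M\to\infty$ there are $\rho$-covers smaller than claimed. Along a subsequence, they have the same size and their points converge in $G$. For each $x\in P$, one of these sequences of points serves $x$ infinitely often. As $f_1(x)$ stays bounded, its limit $s$ satisfies
$$Es=0,\qquad u(s)^2\le\rho\,u(x)^2,\qquad v(s)-v_{\min}\le\rho\,(v(x)-v_{\min}).$$
Hence $s\in P$ and $(u(s),v(s))\le\rho\,(u(x),v(x))$. This contradicts the bound for $\Pi$, so every sufficiently large $M$ gives the required problem. □

Corollary 4.5 applies to the Markowitz problem with $p=2$ and $p_0=0$. For odd $n\ge3$ and $0<\varepsilon\le1$, the worst-case value of $N(1+\varepsilon)$ therefore lies between $c\,2^{n/2}/\varepsilon$ and $C\,n2^n/\varepsilon$, with absolute constants $c,C>0$. By Lemma 2.2(a), weighted $\rho$-covers can also require $\Omega(2^{n/2})$ points for every fixed $\rho$. Hence no warm-start strategy can give a relative approximation of this frontier from a number of points that is polynomial in the number of assets alone. The exact base of the exponential, between $\sqrt2$ and $2$, remains open.

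## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2, 2018.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.

[3] P. Bloomfield and G. S. Watson. The inefficiency of least squares. *Biometrika*, 62, 1975.

[4] D. Cartwright, M. Häbich, B. Sturmfels, and A. Werner. Mustafin varieties. *Selecta Mathematica*, 17, 2011.

[5] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

[6] I. Diakonikolas and M. Yannakakis. Succinct approximate convex Pareto curves. In *Proceedings of SODA*, 2008.

[7] J. Fliege and A. Heseler. Constructing approximations to the efficient set of convex quadratic multiobjective problems. Preprint, version of February 12, 2004.

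[8] A. Forsgren and G. Sporre. On weighted linear least-squares problems related to interior methods for convex quadratic programming. *SIAM Journal on Matrix Analysis and Applications*, 23:42–56, 2001.

[9] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3, 2012.

[10] J. Giesen, J. Müller, S. Laue, and S. Swiercy. Approximating concavely parameterized optimization problems. In *Advances in Neural Information Processing Systems 25*, 2012.

[11] C. Glaßer, C. Reitwießner, H. Schmitz, and M. Witek. Hardness and approximability in multi-objective optimization. ECCC Report TR10-031, 2010.

[12] S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280, 2001.

[13] L. Gurvits and A. Samorodnitsky. A deterministic algorithm for approximating the mixed discriminant and mixed volume, and a combinatorial corollary. *Discrete & Computational Geometry*, 27, 2002.

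[14] S. Helfrich, S. Ruzika, and C. Thielen. Efficiently constructing convex approximation sets in multiobjective optimization problems. arXiv:2305.15166, 2023.

[15] V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In *Proceedings of IPCO*, 2011.

[16] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *Proceedings of ICML*, 2012.

[17] K. G. Murty. Computational complexity of parametric linear programming. *Mathematical Programming*, 19, 1980.

[18] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*, pages 86–92, 2000.
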